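# Exact Limits on Timing Jitter and Computation Latency for Satellite Rendezvous and Bounded-Input Linear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A satellite with a slow processor holds each thrust command for an uncertain time, and it may apply a command several holds after the measurement on which that command is based. We determine exactly when such timing makes rendezvous impossible. We consider a known linear plant whose input lies in a compact convex set and whose full state is sampled with time stamps and an unknown bias. Hold times are chosen adversarially from a compact set, and commands take effect $D$ holds after they are issued. We show that some controller can bring every solution into a fixed bounded set if and only if two classical conditions on the plant hold and no random choice of hold times cancels, in conditional expectation, the effect of the input on an undamped oscillation. Under these conditions, a feedback optimization controller converges globally to the optimal steady state of any smooth, strongly convex cost. Its asymptotic error is zero for a constant bias and at most proportional to the drift rate for a slowly varying one. For hold times near a non-pathological period, the largest tolerable jitter accumulated over the latency tends, as $D\to\infty$, to one full period of the fastest undamped oscillation. Finally, consider the Clohessy-Wiltshire equations with orbital period $T$, hold times in $[a,b]$, and along-track thrust of both signs. For $D\le1$, rendezvous is possible exactly when $[a,b]$ contains no multiple of $T/2$. For odd $D$, in-plane rendezvous is possible exactly when $[a,b]$ contains no multiple of $T$ and $(D+1)(b-a)<T$.

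## 1. Introduction

Autonomous rendezvous must be carried out with limited thrust and limited computing power. Chuy, Hale, Sivaramakrishnan, Phillips, and Sanfelice [1] addressed the second limitation with feedback optimization [2]. In their model, gradient descent runs onboard the chaser satellite, and its output is applied at irregular times generated by a timer that resets anywhere in an interval. They bounded the rendezvous error and showed that small timing perturbations have small effects over bounded horizons. Their design also contains a stabilizing inner loop that acts continuously and is exempt from the input constraint. Their analysis replaces sampled outputs by steady-state values, and their error bound does not vanish when the disturbance is constant.

That work leads to a basic question: how slow and how irregular can the onboard computer be before *no* controller can achieve rendezvous? To answer it, we require that (i) all of the thrust is sampled, held, and bounded, (ii) the controller does not know how long a command will be held, and (iii) each command is fixed $D$ holds before it takes effect.

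We answer this question for linear plants in general. The effect of a held input on an undamped mode is the input multiplied by the increment of a known function of time. A controller is therefore in the position of a trader who places orders in advance, and the hold times determine the prices at which they are filled. Either some strategy makes progress on every schedule, or some probability law on schedules makes every strategy useless on average. The contributions of this paper are the following:

- We give a necessary and sufficient condition for global convergence. It covers any linear plant with full-state samples, any compact convex input set with non-empty interior, any compact set of positive hold times, and any latency (Theorem 1).
- When the condition holds, we give a controller that converges to the optimal steady state for a constant bias, including optima whose input is on the boundary of the input set. When it fails, we show that no controller even attains a uniform ultimate bound (Section 5, Proposition 1).
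- For hold times near a non-pathological period, we show that the critical accumulated jitter tends to one period of the fastest undamped oscillation as the latency grows. When the undamped oscillations are fully actuated, we find the exact threshold at every odd latency (Theorem 2).
- We find the exact sets of admissible timer intervals for rendezvous at latencies zero and one, and for in-plane rendezvous at every odd latency (Corollary 2).

Kalman, Ho, and Narendra [3] identified the constant sampling periods that can destroy controllability, and there are extensions to irregular schedules known in advance [4]. Controllability and stabilization with constrained inputs are understood in continuous time [5, 6]. For unknown schedules, the literature mainly gives sufficient conditions, usually for a prescribed class of controllers or Lyapunov functions [7, 8, 9]. Bounded feedback is known to stabilize feedforward systems globally when the holds are short enough [10]. Low-gain feedback tolerates unknown constant delays below a bound set by the imaginary eigenvalues [11]. Middleton and Miller [12] showed that poles at $\pm i\omega$ limit the constant-delay margin of linear time-invariant controllers to $2\pi/\omega$. The same constant appears here as a limit on varying latency for all controllers. To our knowledge, no exact condition was previously available for bounded inputs, unknown hold times, and latency.

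Within feedback optimization, it is customary to begin with an asymptotically stable plant [1, 2, 13]. We do not assume one. As in [14], we use a dynamic model to estimate the disturbance, which removes the need for timescale separation. We borrow several other ideas. Limits caused by random actuator gains go back to [15]. Our separation argument is modeled on the fundamental theorem of asset pricing [16] and its delayed and model-free versions [17, 18]. The parametric Lyapunov equation is from [19], and scheduling a low-gain parameter on the state is from [20].

Section 2 collects background, and Section 3 states the problem. Section 4 identifies the obstruction created by timing, and Section 5 constructs the controller. Section 6 contains the main theorems, Section 7 applies them to rendezvous, and Section 8 concludes.

## 2. Preliminaries and Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal E}$ for projection onto a closed convex set $\mathcal E$, and $A^\dagger$ for the pseudoinverse of $A$. Multiples of a period are integer multiples.

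### 2.2 Clohessy-Wiltshire Equations

Let $r_1,r_2,r_3$ be the radial, along-track, and cross-track positions of a chaser of mass $m_c$ relative to a target on a circular orbit with angular rate $w$. The Clohessy-Wiltshire (CW) equations are

$$
\ddot r_1=3w^2r_1+2w\dot r_2+\frac{v_1}{m_c},\qquad
\ddot r_2=-2w\dot r_1+\frac{v_2}{m_c},\qquad
\ddot r_3=-w^2r_3+\frac{v_3}{m_c},
\tag{1}
$$

where $v$ is the thrust. The *in-plane* problem consists of the first two equations and the inputs $v_1,v_2$.

### 2.3 Feedback Optimization Background

We study the plant

$$
\dot x=Ax+Bv,\qquad y=x+d(t),\qquad x\in\mathbb R^n,\quad v\in\mathcal U\subset\mathbb R^m,
\tag{2}
$$

where $A$ and $B$ are known and the bias $d$ is unknown. Its set of steady states is $\mathcal E=\{(x,v):Ax+Bv=0,\ v\in\mathcal U\}$. We call $\bar v$ an *equilibrium input* if $(\bar x,\bar v)\in\mathcal E$ for some $\bar x$.

**Assumption 1.** The set $\mathcal U$ is compact and convex with non-empty interior, and $\mathcal E\neq\emptyset$.

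**Assumption 2.** The cost $\Phi(v,y)$ is strongly convex with an $L$-Lipschitz gradient. The bias $d$ is Lipschitz in time with constant $\bar d$.

The goal of feedback optimization is to track

$$
\big(\tilde x(t),\tilde v(t)\big)=\arg\min_{(x,v)\in\mathcal E}\Phi\big(v,x+d(t)\big).
$$

### 2.4 Three Classical Inequalities

We use the following results.

- **Bernstein-Szegő** [21, §11.4]. If $f$ is a real trigonometric sum with frequencies in $[-\omega,\omega]$ and $\sup|f|\le1$, then $\dot f^2+\omega^2f^2\le\omega^2$.
- **Fejér** [22]. If $R:\mathbb Z\to\mathbb C$ is positive definite and $R(j)=0$ for $|j|\ge D\geq1$, then $|R(1)|\le R(0)\cos\frac{\pi}{D+1}$.
- **Bohman** [23]. A probability law on $\mathbb R$ whose characteristic function vanishes outside $(-1,1)$ has second moment at least $\pi^2$.

## 3. Problem Statement

Fix a non-empty compact set $\mathcal T\subset(0,\infty)$ of hold times, with $a=\min\mathcal T$ and $b=\max\mathcal T$. A *schedule* is a sequence $(h_0,h_1,\dots)\in\Omega:=\mathcal T^{\mathbb N}$. It defines the times $t_0=0$ and $t_{k+1}=t_k+h_k$. The output is sampled at each $t_k$, and $v(t)=v_k$ on $[t_k,t_{k+1})$.

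**Definition 1.** A *controller with latency* $D\in\{0,1,2,\dots\}$ consists of fixed inputs $v_0,\dots,v_{D-1}\in\mathcal U$ and Borel maps

$$
\big(t_j,y(t_j)\big)_{j\le k}\longmapsto v_{k+D}\in\mathcal U,\qquad k\ge0.
$$

A controller may thus be nonlinear and time-varying, with unlimited memory. For $\mathcal T=[a,b]$, the schedules are those of the control timer in [1]. The case $D=1$ describes a processor that samples at one update and delivers its result at the next. Larger values describe longer computational pipelines.

**Problem 1.** Given $(A,B,\mathcal U,\mathcal T,D)$, decide whether some controller drives $(x,v)$ to $(\tilde x,\tilde v)$ for every initial state, every schedule, and every constant bias.

## 4. Masking of Oscillations

For $p\in\mathbb R^n$ define

$$
p(t)=e^{-A^\top t}p,\qquad S_p(t)=\int_0^tB^\top p(s)\,ds.
$$

Direct computation gives

$$
S_p(t+s)=S_p(t)+S_{p(t)}(s),\qquad
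\frac{d}{dt}\langle p(t),x(t)\rangle=\langle v(t),\dot S_p(t)\rangle .
\tag{3}
$$

Hence the $k$th hold changes $\langle p(t),x(t)\rangle$ by $\langle v_k,S_p(t_{k+1})-S_p(t_k)\rangle$.

Let $\mathcal O$ be the span of the real and imaginary parts of those eigenvectors of $A^\top$ whose eigenvalues are non-zero and purely imaginary. Each $p\in\mathcal O$ has a decomposition $p=\sum_{\nu\ne0}p_\nu$ with $A^\top p_\nu=i\nu p_\nu$ and $p_{-\nu}=\overline{p_\nu}$. Then

$$
p(t)=\sum_\nu e^{-i\nu t}p_\nu,\qquad S_p(t)=\sum_\nu\frac{1-e^{-i\nu t}}{i\nu}B^\top p_\nu .
\tag{4}
$$

In particular, $S_p$ is bounded, and $\|p(t)\|$ is bounded above and away from zero when $p\ne0$. Let $\mathcal F_k$ be the $\sigma$-algebra on $\Omega$ generated by $h_0,\dots,h_{k-1}$.

**Definition 2.** A non-zero $p\in\mathcal O$ is *masked* if there are a Borel probability measure on $\Omega$ and a vector $c\in\mathbb R^m$ such that

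$$
\mathbb E\big[S_p(t_{k+D})\mid\mathcal F_k\big]=c\quad\text{almost surely, for all }k\ge0.
\tag{5}
$$

The probability measure is only a certificate. All of our guarantees hold for every schedule. A mask at latency $D$ is also a mask at any larger latency and for any larger set $\mathcal T$.

The conditions that decide Problem 1 are:

- **(C1)** No eigenvalue of $A$ has positive real part.
- **(C2)** For every non-zero $p\in\ker A^\top$, some $v\in\mathcal U$ has $\langle p,Bv\rangle>0$.
- **(C3)** No non-zero $p\in\mathcal O$ is masked.

The first two are familiar from continuous-time control with constrained inputs [5, 6]. Timing enters only through the third.

**Proposition 1 (Obstruction).** Suppose Assumption 1 holds, $d\equiv0$, and one of (C1)-(C3) fails. Then, for every controller with latency $D$ and every $R>0$, there are an initial state and a schedule for which $\|x(t)\|\ge R$ for all $t\ge0$.

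*Proof.* See Appendix A. ∎

We next show that the absence of masks guarantees progress. Under (C1), choose coordinates in which $A=\operatorname{diag}(A_c,A_s)$, where $A_c$ has its spectrum on the imaginary axis and $A_s$ is Hurwitz. Conditions (C1)-(C3) do not depend on coordinates. Let $X_c\cong\mathbb R^{n_c}$ be the subspace on which $A_c$ acts, and let $B_c$ be the corresponding block of $B$.

A *plan* is a finite list $u=(u_0,\dots,u_{N-1})$ of Borel maps, where $u_k$ sends $(h_0,\dots,h_{k-1})$ into $\mathcal U$. The value $u_k$ is applied during hold $k+D$. The *payoff* of the plan in the direction $p\in X_c$, relative to an equilibrium input $\bar v$, is the function on $\Omega$ given by

$$
\Gamma_u(p,\bar v)=\sum_{k=0}^{N-1}\big\langle u_k-\bar v,\;S_p(t_{k+D+1})-S_p(t_{k+D})\big\rangle=\langle p,\xi\rangle,
$$

where

$$
\xi=\sum_{k=0}^{N-1}\int_{t_{k+D}}^{t_{k+D+1}}e^{-A_cs}B_c(u_k-\bar v)\,ds.
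\tag{6}
$$

Padding a plan with the value $\bar v$ leaves its payoff unchanged.

**Proposition 2 (Guaranteed Progress).** Suppose Assumption 1 and (C1)-(C3) hold. Then there are finitely many plans and a number $\delta>0$ with the following property. For every unit vector $p\in X_c$ and every equilibrium input $\bar v$, one of these plans satisfies $\Gamma_u(p,\bar v)\ge\delta$ on every schedule. The plan can be selected as a Borel function of $(p,\bar v)$.

*Proof.* See Appendix B. ∎

Rounding the hold times supplied to a plan changes its payoff by a uniformly small amount. After halving $\delta$, the plans can therefore be taken to be finite look-up tables. The proof uses compactness and gives no bound on their size.

## 5. A Feedback Optimization Controller

Throughout this section, Assumptions 1 and 2 and conditions (C1)-(C3) hold. If $n_c=0$, the constants below are not needed and we take $\theta_i=0$ in (12).

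### 5.1 Design Constants

For $\epsilon>0$ let

$$
P_\epsilon=\Big(\int_0^\infty e^{-\epsilon s}e^{-A_cs}e^{-A_c^\top s}\,ds\Big)^{-1}.
$$

This matrix is positive definite and continuous in $\epsilon$. Its inverse $W$ satisfies $A_cW+WA_c^\top+\epsilon W=I$. Since $\operatorname{tr}A_c=0$, it follows as in [19] that

$$
A_c^\top P_\epsilon+P_\epsilon A_c+\epsilon P_\epsilon=P_\epsilon^2,\qquad \operatorname{tr}P_\epsilon=n_c\epsilon .
\tag{7}
$$

Define the norm $|\zeta|_\epsilon=(\epsilon\,\zeta^\top P_\epsilon\zeta)^{1/2}$ on $X_c$. From $\|P_\epsilon\|\le n_c\epsilon$ we obtain

$$
|\zeta|_\epsilon\le\sqrt{n_c}\,\epsilon\|\zeta\|,\qquad \|P_\epsilon\zeta\|\le\sqrt{n_c}\,|\zeta|_\epsilon .
\tag{8}
$$

Let $N$ be the greatest length of the plans in Proposition 2. Let $C_1\geq\delta$ bound $\|\xi\|$ in (6) over these plans, all equilibrium inputs, and all schedules. Set

$$
C_2=\int_0^{(N+D)b}e^{(3+2\|A_c\|)t}dt,\quad
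\lambda=\frac{4C_2}{\delta},\quad
\epsilon_0=\frac1{n_c}\min\Big\{1,\frac{\delta}{\lambda C_1^2}\Big\},\quad
\varrho=\frac1{\lambda\sqrt{n_c}} .
\tag{9}
$$

The matrix $G(h)=\int_0^he^{As}ds$ is invertible for every $h\in\mathcal T$. Otherwise $A$ would have an eigenvalue $i\nu\ne0$ with $e^{i\nu h}=1$, and by (4) the constant schedule $(h,h,\dots)$ would mask the real part of a corresponding eigenvector of $A^\top$.

### 5.2 Sampling, Optimization, and Actuation

The controller works in epochs of $N+D$ holds. Epoch $i\geq0$ begins at sample $k_i=1+i(N+D)$, at time $s_i=t_{k_i}$. Earlier commands are arbitrary points of $\mathcal U$, and the initial iterate $z_0\in\mathcal E$ is arbitrary. Epoch $i$ has three parts.

*Estimation.* With $k=k_i$ and $h=h_{k-1}$, compute

$$
\hat d_i=A^\dagger\Big(Bv_{k-1}-G(h)^{-1}\big[y(t_k)-e^{Ah}y(t_{k-1})\big]\Big).
\tag{10}
$$

*Optimization.* Let $z_i=(\bar x_i,\bar v_i)$ be the current iterate, and set $\bar y_i=\bar x_i+\hat d_i$. During the epoch, obtain $z_{i+1}$ from $z_i$ by one or more steps of

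$$
z^+=\Pi_{\mathcal E}\big[z-\gamma\nabla_z\Phi(\bar v,\bar x+\hat d_i)\big],\qquad z=(\bar x,\bar v),\quad \gamma\in(0,2/L).
\tag{11}
$$

*Actuation.* Let $\zeta_i$ be the $X_c$-component of $y(s_i)-\bar y_i$. Let $\epsilon_i$ be the largest $\epsilon\in(0,\epsilon_0]$ with $|\zeta_i|_\epsilon\le\varrho$, which exists by (8). Set $p_i=P_{\epsilon_i}\zeta_i$ and $\theta_i=\lambda\|p_i\|$. Select the plan $u$ assigned to $(-p_i/\|p_i\|,\bar v_i)$, or any plan if $p_i=0$, and pad it with $\bar v_i$. Evaluating the plan on the hold times observed since $s_i$, issue

$$
v_{k_i+k+D}=\bar v_i+\theta_i(u_k-\bar v_i),\qquad 0\le k<N+D.
\tag{12}
$$

By (8) and (9), $\theta_i\le1$. Hence every command lies in $\mathcal U$, and the controller has latency $D$.

## 6. Convergence Analysis

### 6.1 The Exact Condition

The next lemma converts progress in one direction into contraction over an epoch. It allows Jordan blocks on the imaginary axis, which the CW equations have.

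**Lemma 1 (Contraction).** In the setting of Section 5, let $\epsilon\in(0,\epsilon_0]$, $\zeta\in X_c$, $p=P_\epsilon\zeta$, and $\theta=\lambda\|p\|$. Let $\xi$ be given by (6) for the plan assigned to $(-p/\|p\|,\bar v)$. Then, on every schedule, $\zeta^+=e^{A_ct_{N+D}}(\zeta+\theta\xi)$ satisfies

$$
|\zeta^+|_\epsilon\le(1-\sigma_0\epsilon)|\zeta|_\epsilon,\qquad \sigma_0=1-e^{-a/2}.
$$

*Proof.* The case $\zeta=0$ is trivial. Write $P=P_\epsilon$ and $V(\zeta)=\zeta^\top P\zeta$. Since $\langle p,\xi\rangle\le-\delta\|p\|$, the choice of $\epsilon_0$ gives

$$
V(\zeta+\theta\xi)\le V(\zeta)-2\lambda\delta\|p\|^2+n_c\epsilon\lambda^2C_1^2\|p\|^2\le V(\zeta)-\lambda\delta\|p\|^2 .
$$

Let $\phi(t)=e^{A_ct}(\zeta+\theta\xi)$ and $g=P\phi$. Then $\|g(0)\|\le(1+n_c\epsilon\lambda C_1)\|p\|\le2\|p\|$. By (7),

$$
\dot g=(P-\epsilon I-A_c^\top)g,\qquad \frac{d}{dt}\big(e^{\epsilon t}V(\phi)\big)=e^{\epsilon t}\|g\|^2 .
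$$

The first identity gives $\|g(t)\|\le2e^{(1+\|A_c\|)t}\|p\|$. Integrating the second gives

$$
e^{\epsilon t_{N+D}}V(\zeta^+)\le V(\zeta)-\lambda\delta\|p\|^2+4C_2\|p\|^2=V(\zeta).
$$

Finally, $t_{N+D}\geq a$, and $e^{-\epsilon a/2}\le1-\sigma_0\epsilon$ for $\epsilon\le1$ by convexity. ∎

**Theorem 1 (Exact Solvability).** Suppose Assumption 1 holds. For every compact $\mathcal T\subset(0,\infty)$ and every $D\ge0$, the following are equivalent.

1. There are a controller with latency $D$ and a bounded set such that, when $d\equiv0$, the state enters that set at some time for every initial state and every schedule.
2. Conditions (C1), (C2), and (C3) hold.
3. For every cost as in Assumption 2, there are a controller with latency $D$ and constants $\sigma,\kappa,\bar d_0>0$ with the following property. For every initial state, every schedule, and every bias with $\bar d\le\bar d_0$, there is an $M$ such that

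$$
\|x(t)-\tilde x(t)\|+\|v(t)-\tilde v(t)\|\le Me^{-\sigma t}+\kappa\bar d\qquad\text{for all }t\ge0.
\tag{13}
$$

The controller of Section 5 achieves (13).

*Proof.* Statement 3 implies statement 1, and statement 1 implies statement 2 by Proposition 1. For the remaining implication, see Appendix C. ∎

Theorem 1 solves Problem 1 and shows that there is no middle ground. Either exact convergence is possible, or no ultimate bound independent of the initial state is possible. Neither the cost nor the size of $\mathcal U$ affects which case occurs, so an arbitrarily small ball of inputs about the origin works whenever a large one does.

**Corollary 1 (Zero Latency).** Suppose Assumption 1 holds and $D=0$. Then (C3) fails if and only if some non-zero $p\in\mathcal O$ and some schedule satisfy $S_p(t_k)=0$ for all $k$. Consequently, if Problem 1 is unsolvable, it remains unsolvable when the schedule is announced in advance.

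*Proof.* For $D=0$, (5) says that $S_p(t_k)=c=S_p(0)=0$ almost surely, which proves the first claim. On such a schedule, $\langle p(t_k),x(t_k)\rangle$ is constant for every input, by (3). The arguments for (C1) and (C2) in Appendix A do not involve timing. ∎

Section 7 shows that the last statement is false for $D=3$.

### 6.2 The Limit on Accumulated Jitter

We now evaluate (C3) for $\mathcal T=[a,b]$. We call $J=b-a$ the *jitter*, so that $DJ$ is the uncertainty in the time at which a command takes effect. We call a period $a$ *non-pathological* if no non-zero $p\in\mathcal O$ has $S_p(ja)=0$ for all $j\geq1$. If $(A,B)$ is stabilizable, then (4) and a Vandermonde argument show that this holds whenever the numbers $e^{i\nu a}$ for the distinct eigenvalues $i\nu\neq0$ are distinct and different from one. This is essentially the condition of [3].

**Theorem 2 (One-Period Limit).** Suppose $A$ has a non-zero imaginary eigenvalue. Let $\omega$ be the largest $\nu$ for which $i\nu$ is an eigenvalue, and let $T=2\pi/\omega$. Let $\mathcal T=[a,b]$ and $D\ge1$.

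1. If $2\lceil D/2\rceil J\ge T$, then (C3) fails.
2. If $(A,B)$ is stabilizable and $b+(D-1)J<T/2$, then (C3) holds.
3. Fix a non-pathological $a$, and let $J_D$ be the supremum of those $J$ for which (C3) holds with $\mathcal T=[a,a+J]$ and latency $D$. Then
$$\lim_{D\to\infty}DJ_D=T.$$
4. Suppose the oscillations are fully actuated, meaning that $B^\top p\ne0$ for all non-zero $p\in\mathcal O$. Then (C3) holds if
$$(D+1)J<T$$
and $[a,b]$ contains no multiple of $2\pi/\nu$ for any eigenvalue $i\nu\ne0$. For odd $D$, these two conditions are also necessary.

*Proof.* See Appendix D. ∎

Once $DJ$ exceeds $T/2$, the phase of the fastest oscillation at the moment a command takes effect is uncertain by more than half a cycle. One might expect control to fail at that point. Parts 3 and 4 show that the true limit is, for large $D$, twice as large. The reason is that successive commands share most of their timing errors, so the phase can wander only gradually.

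## 7. Rendezvous Results

**Corollary 2 (Rendezvous).** Consider the CW equations (1) with $T=2\pi/w$ and $\mathcal T=[a,b]$. Let $\mathcal U$ be compact and convex with non-empty interior, and suppose it contains thrusts with $v_2>0$ and with $v_2<0$.

1. For $D\in\{0,1\}$, Problem 1 is solvable if and only if $[a,b]$ contains no multiple of $T/2$.
2. For odd $D$, the in-plane problem is solvable if and only if $[a,b]$ contains no multiple of $T$ and $(D+1)(b-a)<T$. These conditions are also sufficient for even $D\geq2$.
3. If $a$ is fixed and is not a multiple of $T/2$, then the critical jitter of the three-dimensional problem satisfies $DJ_D\to T$.

*Proof.* The characteristic polynomial of (1) is $s^2(s^2+w^2)^2$, so (C1) holds. The kernel of $A^\top$ is spanned by the functional $\dot r_2+2wr_1$, whose derivative is $v_2/m_c$, so (C2) holds. Also $\mathcal E\neq\emptyset$, because $\mathcal U$ contains a thrust with $v_2=0$.

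The functionals $\chi_1=\dot r_1+i(3wr_1+2\dot r_2)$ and $\chi_2=\dot r_3-iwr_3$ satisfy

$$
\dot\chi_1=-iw\chi_1+\frac{v_1+2iv_2}{m_c},\qquad \dot\chi_2=-iw\chi_2+\frac{v_3}{m_c},
$$

and their real and imaginary parts span $\mathcal O$. The in-plane oscillation $\chi_1$ is fully actuated, so part 2 follows from Theorems 1 and 2.

For part 1, the functional $\dot r_3$ has $S_p(t)=(0,0,\sin wt)/(wm_c)$. It is masked by any constant hold time that is a multiple of $T/2$.

Conversely, suppose $[a,b]$ contains no such multiple and some $p$ is masked at a latency $D\le1$, hence at latency one. The CW equations are controllable, so some coordinate of $S_p$ is a non-constant sinusoid plus a constant. Thus $\mathbb E[\sin(wt_{k+1}+\varphi)\mid\mathcal F_k]=c_0$ for some $\varphi$ and $c_0$. Shifting $\varphi$ by $\pi$ if necessary, we may assume $c_0\ge0$.

For every $K$ there is then positive probability that the phases $wt_k+\varphi$, $1\le k\le K$, all have representatives modulo $2\pi$ in $[0,\pi]$. Modulo $2\pi$, the set $[wa,wb]$ is a compact subinterval of $(0,\pi)$ or of $(-\pi,0)$. The differences of consecutive representatives must lie in that subinterval. The representatives therefore move monotonically with steps bounded away from zero, which is impossible for large $K$.

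Part 3 follows from Theorem 2, since part 1 shows that $a$ is non-pathological. ∎

Table 1 evaluates these results for a low Earth orbit. Its entries are consequences of the theorems and are not simulations.

**Table 1.** Solvability of Problem 1 for $T=5550$ s $=92.5$ min.

| Problem | Hold times | Latency | Solvable | Source |
|---|---|---|---|---|
| 3-D | 10 to 45 min | 0 or 1 | yes | Corollary 2(1) |
| 3-D | 46 to 47 min | any | no | Corollary 2(1) |
| 3-D | 47 to 92 min | 0 or 1 | yes | Corollary 2(1) |
| 3-D | 10 to 45 min | 3 | no | Theorem 2(1) |
| In-plane | 10 to 33 min | 3 | yes | Corollary 2(2) |
| In-plane | 10 to 34 min | 3 | no | Corollary 2(2) |

The first and fourth rows show that the obstruction at positive latency can be genuinely random. If $d\equiv0$ and the schedule is announced in advance, the latency can be removed by prediction, so every individual schedule in the fourth row permits rendezvous. Yet no single controller succeeds on all of them.

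For the timer interval $[1.5,2]$ s used in [1], and the same orbit, in-plane rendezvous is possible exactly when $D\le11098$. Three-dimensional rendezvous is possible for $D\le5546$ and impossible for $D\ge11099$.

## 8. Conclusion

This paper characterized the timing under which a linear plant with bounded inputs and full-state samples can be driven globally to its optimal steady state. Apart from two classical conditions on the plant, the only obstruction is a random schedule that masks an undamped oscillation. For hold times near a non-pathological period, the resulting limit on accumulated jitter is asymptotically one period of the fastest such oscillation.

The results concern what is possible, and they do not give useful convergence rates or bounds on the size of the plans. We also have not found a closed form for the three-dimensional threshold at a fixed latency $D\ge2$, or for the in-plane threshold at an even latency $D\geq2$. These questions, and extensions to elliptic orbits, are left for future work.

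## References

[1] O. J. R. Chuy, M. T. Hale, V. Sivaramakrishnan, S. Phillips, R. G. Sanfelice, Autonomous satellite rendezvous via hybrid feedback optimization, arXiv:2602.21334 (2026).

[2] A. Hauswirth, Z. He, S. Bolognani, G. Hug, F. Dörfler, Optimization algorithms as robust feedback controllers, Annual Reviews in Control 57 (2024) 100941.

[3] R. E. Kalman, Y. C. Ho, K. S. Narendra, Controllability of linear dynamical systems, Contributions to Differential Equations 1 (1963) 189-213.

[4] A. Fúster-Sabater, J. M. Guillén, Characterisation of observability and controllability for nonuniformly sampled discrete systems, arXiv:1006.4288.

[5] R. F. Brammer, Controllability in linear autonomous systems with positive controllers, SIAM J. Control 10 (1972) 339-353.

[6] H. J. Sussmann, E. D. Sontag, Y. Yang, A general result on the stabilization of linear systems using bounded controls, IEEE Trans. Automat. Control 39 (1994) 2411-2425.

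[7] L. Hetel, C. Fiter, H. Omran, A. Seuret, E. Fridman, J.-P. Richard, S.-I. Niculescu, Recent developments on the stability of systems with aperiodic sampling: An overview, Automatica 76 (2017) 309-335.

[8] C. Briat, Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints, Automatica 49 (2013) 3449-3457.

[9] D. Schwarzmann, J. Lunze, Robust control design for LTI systems with sampling-time jitter, arXiv:2611.17046 (2026).

[10] I. Karafyllis, M. Krstic, Global stabilization of feedforward systems under perturbations in sampling schedule, arXiv:1104.3131 (2011).

[11] X. Wang, A. Saberi, A. A. Stoorvogel, Stabilization of linear system with input saturation and unknown constant delays, Automatica 49 (2013) 3632-3640.

[12] R. H. Middleton, D. E. Miller, On the achievable delay margin using LTI control for unstable plants, IEEE Trans. Automat. Control 52 (2007) 1194-1207.

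[13] O. J. R. Chuy, M. T. Hale, R. G. Sanfelice, A hybrid systems model of feedback optimization for linear systems: Convergence and robustness, arXiv:2504.00321 (2025).

[14] N. Yousefi, J. W. Simpson-Porco, Removing time-scale separation in feedback-based optimization via estimators, arXiv:2511.03903 (2025).

[15] M. Athans, R. Ku, S. B. Gershwin, The uncertainty threshold principle, IEEE Trans. Automat. Control 22 (1977) 491-495.

[16] R. C. Dalang, A. Morton, W. Willinger, Equivalent martingale measures and no-arbitrage in stochastic securities market models, Stochastics and Stochastics Reports 29 (1990) 185-201.

[17] Y. Kabanov, C. Stricker, The Dalang-Morton-Willinger theorem under delayed and restricted information, Séminaire de Probabilités XXXIX, Springer, 2006, 209-213.

[18] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, A model-free version of the fundamental theorem of asset pricing and the super-replication theorem, Mathematical Finance 26 (2016) 233-251.

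[19] B. Zhou, G. Duan, Z. Lin, A parametric Lyapunov equation approach to the design of low gain feedback, IEEE Trans. Automat. Control 53 (2008) 1548-1554.

[20] A. Megretski, $L_2$ BIBO output feedback stabilization with saturated control, Proc. 13th IFAC World Congress, 1996.

[21] R. P. Boas, Entire Functions, Academic Press, 1954.

[22] L. Fejér, Über trigonometrische Polynome, J. Reine Angew. Math. 146 (1916) 53-82.

[23] H. Bohman, Approximate Fourier analysis of distribution functions, Arkiv för Matematik 4 (1960) 99-157.

## Appendix A. Proof of Proposition 1

Suppose (C1) fails, and let $\ell^*A=\mu\ell^*$ with $\ell\ne0$ and $\operatorname{Re}\mu>0$. Then

$$
\frac{d}{dt}|\ell^*x|\ge(\operatorname{Re}\mu)|\ell^*x|-\max_{v\in\mathcal U}|\ell^*Bv|,
$$

so $|\ell^*x|$ never decreases if it starts large enough.

Suppose (C2) fails for $p$. Then $\langle p,x\rangle$ is non-increasing, and it suffices to start it at a sufficiently negative value.

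Finally, suppose $p$ is masked. Fix the controller and $x(0)$. Since $d\equiv0$, the command $v_{k+D}$ is an $\mathcal F_k$-measurable function of the schedule. Let $X(t)=\langle p(t),x(t)\rangle$. By (3) and (4), $|\dot X|\le C_0$ for a constant $C_0$ that does not depend on $x(0)$.

Fix regular conditional distributions of each $h_k$ given $(h_0,\dots,h_{k-1})$, and use them to define conditional expectations at every history. Set $Y_k=\mathbb E[X(t_{k+D})\mid\mathcal F_k]$, so that $|Y_k-X(t_k)|\le C_0Db$ at every history. By (3), (5), and the tower property, almost surely

$$
\mathbb E[Y_{k+1}\mid\mathcal F_k]-Y_k=\big\langle v_{k+D},\,\mathbb E[S_p(t_{k+D+1})-S_p(t_{k+D})\mid\mathcal F_k]\big\rangle=0 .
$$

Call a history *regular* if this martingale identity holds at it and almost surely at all of its continuations. The empty history is regular. From a regular history, almost every next hold leads to a regular history, and the next holds with $Y_{k+1}\ge Y_k$ have positive probability. We can therefore construct, one hold at a time, a schedule along which $Y_k$ is non-decreasing. On that schedule,

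$$
X(t)\ge\langle p,x(0)\rangle-C_0(2D+1)b\qquad\text{for all }t\ge0 .
$$

Since $p(t)$ is bounded, taking $x(0)$ to be a large positive multiple of $p$ gives $\|x(t)\|\ge R$ for all $t$. ∎

## Appendix B. Proof of Proposition 2

Call a pair $(p,\bar v)$ *good* if some plan has $\inf_\Omega\Gamma_u(p,\bar v)>0$, and *bad* otherwise. For a fixed plan, the payoff is linear in $p$ and locally Lipschitz in $(p,\bar v)$, uniformly on $\Omega$. Thus every good pair has a neighborhood on which a single plan has payoff above a positive constant.

The unit sphere of $X_c$ and the set of equilibrium inputs are compact. If all pairs with $p\ne0$ are good, a finite subcover therefore proves the proposition, where we select the plan of the first neighborhood that contains the pair.

So fix $\bar v$, and suppose that some non-zero $p\in X_c$ is bad. The bad vectors form a closed cone. We reach a contradiction in four steps:

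1. Find a non-zero bad vector in $\ker A^\top\oplus\mathcal O$.
2. Show that it lies in $\mathcal O$.
3. Construct a measure under which $\mathbb E[S_p(t_{k+D})\mid\mathcal F_k]$ converges.
4. Pass to a limit to obtain a mask.

**Step 1.** If $p(h)$ is good for every $h\in\mathcal T$, then $p$ is good. Indeed, by compactness, finitely many plans with a common positive margin serve all of the vectors $p(h)$. Issue $\bar v$ first, observe $h_0$, and then run the plan for $p(h_0)$. By (3), this is a plan for $p$ with the same margin.

It follows that there is a schedule along which every $p(t_k)$ is bad. On $X_c$, write $-A^\top=\Sigma+\mathcal N$ with $\Sigma$ semisimple, $\mathcal N$ nilpotent, and $\Sigma\mathcal N=\mathcal N\Sigma$. Let $\ell\ge0$ be the largest integer with $\mathcal N^\ell p\ne0$. The group $e^{\Sigma t}$ is bounded, and

$$
t^{-\ell}p(t)=e^{\Sigma t}\mathcal N^\ell p/\ell!+O(1/t).
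$$

A subsequence of $t_k^{-\ell}p(t_k)$ therefore converges to a non-zero bad vector in $\ker\mathcal N=\ker A^\top\oplus\mathcal O$. We rename this vector $p$.

**Step 2.** Write $p=p^0+p^1$ with $p^0\in\ker A^\top$ and $p^1\in\mathcal O$. Then $S_p(t)=tB^\top p^0+S_{p^1}(t)$, and the second term is bounded. Also $\langle p^0,B\bar v\rangle=0$, since $B\bar v$ lies in the range of $A$.

If $p^0\ne0$, then (C2) gives $v\in\mathcal U$ with $\langle p^0,Bv\rangle>0$. The constant plan $v$ of length $N$ has payoff at least $Na\langle p^0,Bv\rangle$ minus a constant, which is positive for large $N$. Since $p$ is bad, we conclude that $p\in\mathcal O$.

**Step 3.** The space $\Omega$ is compact and metrizable. The payoffs of continuous plans form a convex subset of $C(\Omega)$ that contains zero. Because $p$ is bad, this set is disjoint from the open cone of strictly positive functions. The Hahn-Banach and Riesz representation theorems give a Borel probability measure on $\Omega$ with $\mathbb E\,\Gamma_u(p,\bar v)\le0$ for every continuous plan. Define

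$$
Z_k=\mathbb E[S_p(t_{k+D})\mid\mathcal F_k],\qquad \alpha_k=\mathbb E[Z_{k+1}\mid\mathcal F_k]-Z_k .
$$

Let $\mathcal U$ contain the closed ball with center $v^\circ$ and radius $\rho>0$. Use the plan that equals $v^\circ+\rho\beta$ at step $k$ and $\bar v$ elsewhere, where $\beta$ is continuous, $\mathcal F_k$-measurable, and satisfies $\|\beta\|\le1$. This gives

$$
\mathbb E\langle v^\circ-\bar v+\rho\beta,\alpha_k\rangle\le0.
$$

Such functions $\beta$ are $L^1$-dense among all $\mathcal F_k$-measurable functions with values in the unit ball. Taking the supremum over them yields

$$
\rho\,\mathbb E\|\alpha_k\|\le\langle\bar v-v^\circ,\;\mathbb EZ_{k+1}-\mathbb EZ_k\rangle .
$$

The right side telescopes and $S_p$ is bounded, so $\sum_k\mathbb E\|\alpha_k\|<\infty$. Then $Z_k-\sum_{j<k}\alpha_j$ is a martingale bounded in $L^1$, and hence $Z_k$ converges almost surely. By bounded convergence,

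$$
\eta_k:=\mathbb E\sup_{j\ge k}\|Z_j-Z_k\|\longrightarrow0 .
$$

**Step 4.** Fix $k$. Under the conditional law given almost any history $(h_0,\dots,h_{k-1})$, each $Z_j$ with $j\geq k$ is still a version of $\mathbb E[S_p(t_{j+D})\mid\mathcal F_j]$. Choose such a history for which the conditional expectation of $\sup_{j\ge k}\|Z_j-Z_k\|$ is at most $\eta_k$.

Let $\mathbb P^{(k)}$ be the conditional law of $(h_k,h_{k+1},\dots)$, regarded as a measure on $\Omega$. At the chosen history, set $p^{(k)}=p(t_k)$ and $c^{(k)}=Z_k-S_p(t_k)$. By (3), for every $j\ge0$ and every continuous $\mathcal F_j$-measurable $\beta$,

$$
\Big|\,\mathbb E^{(k)}\big\langle\beta,\;S_{p^{(k)}}(t_{j+D})-c^{(k)}\big\rangle\Big|\le\eta_k\sup\|\beta\| .
$$

Along a subsequence, $\mathbb P^{(k)}$ converges weakly, $c^{(k)}$ converges, and $p^{(k)}$ converges to a non-zero vector in $\mathcal O$. The integrands are continuous on $\Omega$ and converge uniformly. In the limit, the left side vanishes for all $j$ and $\beta$, which is (5). This contradicts (C3). ∎

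## Appendix C. Proof of Theorem 1

We show that the controller of Section 5 satisfies (13). Below, $C$ denotes constants that depend only on the design, and $M$ denotes constants that may also depend on the solution. The proof has three steps:

1. Bound the errors of the estimator and the optimizer.
2. Show that $\epsilon_i=\epsilon_0$ after finitely many epochs.
3. Bound the tracking error.

**Step 1.** Since $I-e^{Ah}=-G(h)A$, integrating (2) over one hold gives

$$
y(t_k)-e^{Ah}y(t_{k-1})=G(h)\big(Bv_{k-1}-Ad(t_k)\big)+e^{Ah}\big(d(t_k)-d(t_{k-1})\big).
$$

The matrices $G(h)^{-1}$ are bounded on $\mathcal T$, so (10) gives

$$
\|\hat d_i-A^\dagger Ad(s_i)\|\le C\bar d,\qquad\text{and hence}\qquad\|\hat d_{i+1}-\hat d_i\|\le C\bar d .
$$

Let $z^*(d)$ be the minimizer of $\Phi(v,x+d)$ over $\mathcal E$. By Assumption 2, the map (11) is a contraction with a factor $q\in(0,1)$ that does not depend on $\hat d_i$. Its fixed point is $z^*(\hat d_i)$. The map is Lipschitz in $\hat d_i$, so $z^*$ is Lipschitz. Therefore

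$$
\|z_{i+1}-z^*(\hat d_{i+1})\|\le q\|z_i-z^*(\hat d_i)\|+C\bar d .
$$

The set $\mathcal E$ is invariant under translations by $\ker A\times\{0\}$. It follows that the optimal input $\tilde v$ and the optimal output $\tilde y=\tilde x+d$ depend on $d$ only through $A^\dagger Ad$. For $t\in[s_i,s_{i+1}]$ we conclude that

$$
\|\bar v_i-\tilde v(t)\|+\|\bar y_i-\tilde y(t)\|+\|A(\hat d_i-d(t))\|\le Mq^i+C\bar d .
\tag{14}
$$

If $n_c=0$, we go directly to Step 3.

**Step 2.** Since $A\bar x_i+B\bar v_i=0$, during epoch $i$ we have, almost everywhere,

$$
\frac{d}{dt}(y-\bar y_i)=A(y-\bar y_i)+B(v-\bar v_i)+A(\hat d_i-d)+\dot d .
\tag{15}
$$

For $i\ge1$, the first $D$ holds of the epoch carry the input $\bar v_{i-1}$, and the remaining $N$ carry the first $N$ commands in (12). Let $\zeta_i^+$ be the vector in Lemma 1 for $\zeta_i$, $\epsilon_i$, $\bar v_i$, and the hold times of this epoch. Integrating (15) gives $\zeta_{i+1}=\zeta_i^++\Delta_i$. The term $\Delta_i$ collects the effects of $\bar v_{i-1}-\bar v_i$, of $\bar y_{i+1}-\bar y_i$, and of the last two terms in (15). By (14), $\|\Delta_i\|\le Mq^i+C\bar d$. Lemma 1 and (8) now give

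$$
|\zeta_{i+1}|_{\epsilon_i}\le(1-\sigma_0\epsilon_i)|\zeta_i|_{\epsilon_i}+\sqrt{n_c}\,\epsilon_i\big(Mq^i+C\bar d\big).
\tag{16}
$$

Choose $\bar d_0$ so that $\sqrt{n_c}\,C\bar d_0\le\sigma_0\varrho/4$ for the constant $C$ in (16). Then, for all large $i$,

$$
|\zeta_{i+1}|_{\epsilon_i}\le(1-\sigma_0\epsilon_i/2)\varrho .
\tag{17}
$$

In particular, $\epsilon_{i+1}\ge\epsilon_i$ for large $i$, so $\epsilon_i$ converges to a positive limit.

Suppose $\epsilon_i<\epsilon_0$ for all large $i$. Then $|\zeta_{i+1}|_{\epsilon_{i+1}}=\varrho$, by the maximality of $\epsilon_{i+1}$. On the other hand, the ratio of the norms $|\cdot|_{\epsilon_{i+1}}$ and $|\cdot|_{\epsilon_i}$ tends to one uniformly, by continuity of $P_\epsilon$. This contradicts (17). Thus $\epsilon_i=\epsilon_0$ for all large $i$.

From then on, (16) is a stable linear recursion in a fixed norm. Hence $\|\zeta_i\|\le Mq_1^i+C\bar d$ for some $q_1\in(q,1)$ that depends only on the design.

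**Step 3.** We have $\theta_i\le C\|\zeta_i\|$, and every epoch lasts at most $(N+D)b$. By (12) and (14), there is a $\sigma>0$, depending only on the design, such that

$$
\|v(t)-\tilde v(t)\|\le Me^{-\sigma t}+C\bar d .
$$

By (14) and (15), the $X_c$-component of $x-\tilde x=y-\tilde y$ obeys a bound of the same form. Finally,

$$
\frac{d}{dt}(x-\tilde x)=A(x-\tilde x)+B(v-\tilde v)-\dot{\tilde x},
$$

and $\|\dot{\tilde x}\|\le C\bar d$ almost everywhere. Since $A_s$ is Hurwitz, the stable component obeys such a bound as well, after decreasing $\sigma$ if necessary. This proves (13). ∎

## Appendix D. Proof of Theorem 2

### D.1 Part 1

Let $\ell=\lceil D/2\rceil$, and divide the holds into consecutive blocks of length $\ell$. For each block, toss an independent fair coin. According to the result, set every hold in the block equal to $a$, or set every hold in it equal to $a+T/(2\ell)\le b$.

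Since $D\ge2\ell-1$, the holds $h_k,\dots,h_{k+D-1}$ include a complete block. Its coin is independent of $\mathcal F_k$ and of the other coins, and flipping it shifts $t_{k+D}$ by $T/2$. Hence $\mathbb E[e^{i\omega t_{k+D}}\mid\mathcal F_k]=0$. By (4), the real part of an eigenvector of $A^\top$ for $i\omega$ is masked.

### D.2 Part 2

Suppose $p$ is masked. By stabilizability, $B^\top p_\nu\ne0$ whenever $p_\nu\ne0$, so $S_p-c$ has a coordinate $f$ that is not identically zero. After rescaling, possibly by a negative number, $\sup f=\sup|f|=1$.

By the Bernstein-Szegő inequality, $\arcsin f$ is $\omega$-Lipschitz. Since $f$ is almost periodic, it comes arbitrarily close to $1$ at arbitrarily late times. Because $b+(D-1)J<T/2$, there is a closed interval $I\subset((D-1)a,\infty)$ of length $b+(D-1)J$ on which $f>0$.

Let $g_k=\mathbb E[f(t_{k+D-1})\mid\mathcal F_k]$. By (5), $\mathbb E[g_{k+1}\mid\mathcal F_k]=0$, so the event $g_{k+1}\le0$ has positive conditional probability almost surely. Thus, for every $K$,

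$$
\mathbb P(g_1\le0,\dots,g_K\le0)>0 .
\tag{18}
$$

The set of $t$ with $t+[(D-1)a,(D-1)b]\subset I$ is a closed interval of length $b$ in $(0,\infty)$. For $K$ large enough, every schedule has some $t_k$ with $1\le k\le K$ in this interval. Almost surely $g_k>0$ for such a $k$, which contradicts (18).

### D.3 Part 3

For a uniformly bounded sequence of complex random variables $\psi_k$, define

$$
R(j)=\lim_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\big[\psi_{k+j}\overline{\psi_k}\big],\qquad R(-j)=\overline{R(j)},\qquad j\ge0,
\tag{19}
$$

along a subsequence of values of $K$ for which all of the limits exist. The sequence $R$ is positive definite.

Part 1 gives $DJ_D\le T$. Let $\Delta=\liminf_D DJ_D$, and pass to a subsequence of latencies that attains it. For each such $D$, set $J=J_D+D^{-2}$. Then some unit vector $p\in\mathcal O$ is masked for $\mathcal T=[a,a+J]$, and $DJ\to\Delta$. We must show that $\Delta\ge T$. Below, $C$ does not depend on $D$, $k$, or $j$.

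For $j\ge D$, (5) and the tower property give $\mathbb E[S_p(t_{k+j})\mid\mathcal F_k]=c$. By (3), for every $\ell\ge1$,

$$
\mathbb E\big[S_{p(t_{k+j})}(t_{k+j+\ell}-t_{k+j})\mid\mathcal F_k\big]=0 .
$$

The argument $t_{k+j+\ell}-t_{k+j}$ differs from $\ell a$ by at most $\ell J$. Since $S_p$ is linear in $p$, the vector $p'=\mathbb E[p(t_{k+j})\mid\mathcal F_k]$ satisfies $\|S_{p'}(\ell a)\|\le C\ell J$.

Because $a$ is non-pathological and $\mathcal O$ is finite-dimensional, the map $p'\mapsto(S_{p'}(\ell a))_{\ell\le\ell_0}$ is injective on $\mathcal O$ for some finite $\ell_0$. Hence $\|p'\|\le CJ$. Now project onto a component $p_\nu$ of largest norm, with $0<\nu\le\omega$. This gives

$$
\big|\mathbb E[e^{i\nu t_{k+j}}\mid\mathcal F_k]\big|\le CJ\qquad\text{for all }k\ge0,\ j\ge D .
$$

Let $\bar h=a+J/2$, and apply (19) to $\psi_k=e^{i\nu(t_k-k\bar h)}$. Since $|h_k-\bar h|\le J/2$, we obtain

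$$
R(0)=1,\qquad 2\big(1-\operatorname{Re}R(1)\big)\le(\omega J/2)^2,\qquad |R(j)|\le CJ\quad\text{for }j\ge D .
$$

By Herglotz's theorem, there is a probability measure $\mu_D$ on $[-\pi D,\pi D]$ with $R(j)=\int e^{ijs/D}d\mu_D(s)$. It satisfies

$$
\int2D^2\big(1-\cos(s/D)\big)\,d\mu_D(s)\le(\omega DJ/2)^2 .
$$

The integrand is at least $4s^2/\pi^2$ on $[-\pi D,\pi D]$, and it converges locally uniformly to $s^2$. The measures $\mu_D$ are therefore tight, and any weak limit $\mu$ has second moment at most $(\omega\Delta/2)^2$.

The characteristic functions converge locally uniformly along the subsequence that defines $\mu$. For $\tau\ge1$, taking $j=\lceil\tau D\rceil$ and using $J\to0$ shows that $\int e^{i\tau s}d\mu(s)=0$. Bohman's inequality now gives $\omega\Delta/2\ge\pi$, that is, $\Delta\ge T$.

### D.4 Part 4

Suppose the two stated conditions hold and $p$ is masked. Let $\Lambda$ be the inverse of $A^\top$ on $\mathcal O$. Then $S_p(t)=B^\top\Lambda(p-p(t))$, and $B^\top\Lambda$ is injective on $\mathcal O$. So (5) says that $\mathbb E[p(t_{k+D})\mid\mathcal F_k]$ is a constant. For any $\nu>0$ with $p_\nu\ne0$, it follows that

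$$
\mathbb E[e^{i\nu t_{k+D}}\mid\mathcal F_k]=c_0\qquad\text{for all }k\geq0,
$$

where $|c_0|\le1$.

Apply (19) to $\psi_k=e^{i\nu t_k}-c_0$. Then $R(0)=1-|c_0|^2$, and $R(j)=0$ for $|j|\ge D$. Moreover, $R(1)+|c_0|^2$ is a limit of averages of $\mathbb E\,e^{i\nu h_k}$.

Let $\bar h=(a+b)/2$. We have $|\nu(h_k-\bar h)|\le\nu J/2<\pi/(D+1)$. Multiplying by $e^{-i\nu\bar h}$, taking real parts, and using Fejér's inequality gives

$$
\cos\frac{\nu J}{2}\le\operatorname{Re}\Big(e^{-i\nu\bar h}\big(R(1)+|c_0|^2\big)\Big)\le|c_0|^2\cos(\nu\bar h)+\big(1-|c_0|^2\big)\cos\frac{\pi}{D+1}.
$$

Both cosines on the right are strictly smaller than $\cos(\nu J/2)$. For the first, this is because $[a,b]$ contains no multiple of $2\pi/\nu$. For the second, it is because $(D+1)J<T$. This is a contradiction, so (C3) holds.

Conversely, if $[a,b]$ contains a multiple of $2\pi/\nu$, then the corresponding constant schedule is a mask by (4). If $D$ is odd, then $2\lceil D/2\rceil=D+1$, and part 1 shows that $(D+1)J<T$ is necessary. ∎
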